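\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rs}{\mathcal{R}_\sigma}
\newcommand{\dw}{\underline{dw}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV},p}}
\DeclareMathOperator{\re}{Re}

\title{\textbf{Maximal Instability and Stability Thresholds for the Nonlinear Inversion of Infinite-Width Neural Networks}}
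\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For infinite-width shallow networks on $\R^d$ with unit inner weights, Dus proved that optimal weight measures depend linearly and isometrically on the target, provided that the activation is admissible and its regularized spectrum is even. Without this symmetry, one may still hope to recover weights stably by some nonlinear procedure.

We show that this can fail as badly as possible. The convex activation $t_++(t-1)_++(t-\sqrt2)_++(t-\sqrt3)_+$ satisfies all of these hypotheses except evenness. Yet in every dimension, any map sending the unit ball of its Barron space to representing measures has modulus of continuity at least $2$ at every scale, in weighted total variation. On the worst $n$-dimensional subspaces, the best modulus at scale $\eps$ has order $\min\{1,\eps\sqrt n\}$. No activation is worse in either respect. We then locate two thresholds at which bounded linear inversion gives way to this maximal instability. For piecewise linear activations with at least four kinks and rationally independent gaps, the first behavior occurs if the largest slope jump exceeds the sum of the others in absolute value, and the second if it is smaller than that sum. For odd perturbations of ReLU, a monotone envelope for the odd part of the regularized spectrum and its derivatives guarantees stability if and only if it is square integrable.
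\end{abstract}

\section{Introduction}

A shallow network of infinite width is a superposition
\[
f(x)=\int_{\Sph\times\R}\sigma(\langle w,x\rangle-b)\,d\mu(w,b)
\]
of ridge functions. The infimal weighted total variation of a measure $\mu$ producing $f$ is the Barron norm of $f$, and norms of this kind control approximation by finite networks \cite{barron,bach}. Many measures produce the same function \cite{ghosts}. Inverting the network therefore requires a choice, and one would like this choice to depend regularly on $f$.

For symmetric activations the situation is well understood. Savarese et al.\ \cite{savarese} and Ongie et al.\ \cite{ongie} expressed the ReLU norm through the total variation of a linear transform of the target. Parhi and Nowak \cite{parhi} treated truncated powers, and Unser \cite{unser} a wide family of symmetric and antisymmetric activations. The ridgelet calculus of Sonoda and Murata \cite{sonoda} needs no symmetry, but does not address minimal total variation. Most recently, Dus \cite{dus} worked with the regularized spectrum $\widehat g(\rho)=(i\rho)^\alpha\widehat\sigma(\rho)$. We call a continuous activation of polynomial growth \emph{admissible} if it satisfies Hypotheses 4.3 and 4.7 of that paper: for some integer $\alpha\ge1$, the function $\widehat g$ is smooth, has no real zero, and is bounded below at infinity by a negative power of $|\rho|$. If moreover $\widehat g$ is even, a linear isometry assigns an optimal measure to every decaying Barron function \cite[Theorem 6.3]{dus}. For the other admissible activations, the choice is left to a variational problem \cite[Remark 6.4]{dus}. We ask how much of the theorem survives in that case, when both linearity and optimality are given up.

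The known failures of inverse stability do not answer this question. Petersen, Raslan and Voigtlaender \cite{petersen} and Berner, Elbr\"achter and Grohs \cite{berner} fix a finite architecture and compare functions in $L^\infty$ or $W^{1,\infty}$. Here functions are compared in the Barron norm itself, so any two nearby targets have nearby representations by definition. The only possible obstruction is that these representations cannot be chosen consistently.

Obstructions of this kind are familiar in Banach space theory, where Kalton \cite{kalton} studied uniformly continuous sections of quotient maps. By work going back to Enflo \cite{enflo}, the unit balls of the spaces $\ell_\infty^n$ do not embed uniformly into $L^1$ with common moduli; see also \cite{raynaud,mendel}. It can be delicate to decide whether a concrete quotient of $L^1$ contains these spaces. Bourgain \cite{bourgain} showed that transportation cost spaces over Hamming cubes do. The planar transportation cost space does not embed into $L^1$, by a theorem of Naor and Schechtman building on Kislyakov \cite{naor}, but whether it contains the spaces $\ell^n_\infty$ uniformly is recorded as open in \cite{dilworth}. We find these spaces inside the Barron spaces of very simple activations.

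\paragraph{Contributions.}
A \emph{selection} is any map that assigns a representing measure to each target. Let $\Omega_\infty(\eps)$ be the best modulus of continuity at scale $\eps$ of a selection on the Barron unit ball, and let $\Omega_n(\eps)$ be the same quantity on the worst subspace of dimension at most $n$. Under the hypotheses of Dus's theorem, both are at most $\eps$. The following results hold in every dimension $d\ge1$, and for every bias weight whose order is at least the growth order of $\sigma$. This includes the weights used in \cite{dus}.
\begin{enumerate}
\item \textbf{An Admissible Activation with Maximal Instability:} The activation
\begin{equation}\label{eq:star}
\sigma_\star(t)=t_++(t-1)_++(t-\sqrt2)_++(t-\sqrt3)_+
\end{equation}
is admissible, and its Barron space contains every finite-dimensional normed space almost isometrically. For all $\eps>0$ and $n\ge2$ it satisfies
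\begin{equation}\label{eq:worst}
\Omega_\infty(\eps)=2,\qquad
\tfrac1{100}\min\{1,\eps\sqrt n\}\le\Omega_n(\eps)\le\min\{2,\eps\sqrt n\}
\end{equation}
(Corollary \ref{cor:star}). The upper bounds hold for all activations. In particular, no selection for $\sigma_\star$ is uniformly continuous on the unit ball.

\item \textbf{A Polygon Threshold for Piecewise Linear Activations:} Suppose that $\sigma$ has $k\ge4$ kinks with rationally independent gaps and slope jumps $c_1,\dots,c_k$. If $2\max|c_j|>\sum|c_j|$, a bounded linear selection exists. If $2\max|c_j|<\sum|c_j|$, then \eqref{eq:worst} holds (Theorem \ref{th:polygon}). We do not decide the case of equality, or the case of three kinks without a dominant jump.

\item \textbf{The Exact Amount of Asymmetry that ReLU Tolerates:} Let $\widehat g=1+is$, where the odd function $s$ and its derivatives are dominated by a nonincreasing envelope $\eta$. If $\eta\in L^2$, a bounded linear selection always exists. If $\eta\notin L^2$, there is such an activation for which \eqref{eq:worst} holds and the Barron space contains an isomorphic copy of every separable Banach space (Theorem \ref{th:l2}).
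\end{enumerate}
The tools are classical: Riesz products and random signs \cite{zygmund}, restriction of Fourier multipliers to progressions in the spirit of de Leeuw \cite{deleeuw}, James's blocking argument \cite{james}, and an inequality of Enflo's type. The main new step is to show that the phase of $\widehat\sigma$ can single out the first-order terms of a Riesz product, and that four kinks suffice for this. As in \cite{dus}, inner weights lie on the unit sphere and representations hold on all of $\R^d$. We make no claim about networks whose neurons may be dilated.

\paragraph{Organization of the Paper.}
Section \ref{sec:phase} introduces the phase of an activation and gives a sufficient condition for linear inversion. Section \ref{sec:modulus} derives \eqref{eq:worst} from a universality property of the Barron space, and Section \ref{sec:riesz} deduces that property from a condition on the phase. Sections \ref{sec:polygon} and \ref{sec:l2} establish the two thresholds. Appendix \ref{sec:appendix} states the classical facts that we use.

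\subsection{Notations and Conventions}
We follow the notation of \cite{dus}. The Fourier transform is $\widehat a(\xi)=\int a(x)e^{-i\langle\xi,x\rangle}dx$, and $\check a(x)=a(-x)$. The uniform probability measure on $\Sph$ is $\dw$. Put $W_p(b)=(1+|b|)^p$. The space $\M_p$ consists of the real Radon measures on $\Sph\times\R$ with $\tv\mu=\int W_p(b)\,d|\mu|<\infty$, and $\M_p(\R)$ is its analogue on the line. We write $\mu\in\M_p^{\rm ac}$ if, in addition, the marginal of $|\mu|$ on the sphere is absolutely continuous. The analysis and synthesis operators are
\[
\Rs\phi(w,b)=\int_{\R^d}\phi(x)\sigma(\langle w,x\rangle-b)\,dx,\qquad
\Rs^*\mu(x)=\int\sigma(\langle w,x\rangle-b)\,d\mu(w,b).
\]
With $L^1_p(\R^d)=L^1(\R^d;(1+|x|)^pdx)$, the Barron space and its norm are
\[
\B=L^1_p(\R^d)\cap\Rs^*\M_p^{\rm ac},\qquad
\|f\|_\B=\inf\{\tv\mu:\ \mu\in\M_p^{\rm ac},\ \Rs^*\mu=f\}.
\]
Normed spaces are real, and $e_1,\dots,e_n$ is the standard basis of $\R^n$.

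\section{The Phase of the Activation and the Synthesis Operator}\label{sec:phase}

The following hypothesis is weaker than admissibility and is assumed throughout.

\begin{hypothesis}[Standing Assumptions]\label{hyp}
The activation $\sigma$ is real and continuous, $|\sigma(t)|\le C(1+|t|)^{k_\sigma}$, and $p\ge k_\sigma\ge0$. On $\R\setminus\{0\}$ the distribution $\widehat\sigma$ is a smooth function, and $U=\{\rho\ne0:\widehat\sigma(\rho)\ne0\}$ is dense in $\R$.
\end{hypothesis}

\begin{definition}[Phase]
The phase of $\sigma$ is the unimodular function
\[
u(\rho)=\frac{\widehat\sigma(-\rho)}{\widehat\sigma(\rho)}=\frac{\overline{\widehat\sigma(\rho)}}{\widehat\sigma(\rho)},\qquad\rho\in U.
\]
Let $\mathcal S_U$ be the space of real Schwartz functions $a$ with $\widehat a\in C_c^\infty(U)$. We define $\U:\mathcal S_U\to\mathcal S_U$ by $\widehat{\U a}=u\widehat a$.
\end{definition}

When $\widehat g$ is even, $u$ is the constant $(-1)^\alpha$. In general, $\U$ describes how neurons of orientation $-w$ can be exchanged for neurons of orientation $w$. Our lower bounds on Barron norms come from quantities that this exchange preserves.

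\begin{lemma}[Invariants of a Representation]\label{lem:test}
Let $z\in\mathcal S_U$ and $A\in C^\infty(\Sph)$. For $\mu\in\M_p$, the number
\[
\int\big[A(w)z(b)+A(-w)\,\U\check z(b)\big]\,d\mu(w,b)
\]
depends only on $\Rs^*\mu$.
\end{lemma}

\begin{proof}
The expression
\[
\widehat\phi(\rho w)=A(w)\frac{\widehat z(\rho)}{\widehat\sigma(-\rho)}+A(-w)\frac{\widehat z(-\rho)}{\widehat\sigma(\rho)}
\]
is invariant under $(w,\rho)\mapsto(-w,-\rho)$. It therefore defines $\widehat\phi\in C_c^\infty(\R^d\setminus\{0\})$. By the Fourier slice theorem, the transform of $\Rs\phi(w,\cdot)$ is $\widehat\phi(\rho w)\widehat\sigma(-\rho)$; see \cite[Proposition 2.5]{dus}. Hence $\Rs\phi$ is the integrand in the statement. Since $p\ge k_\sigma$, Fubini's theorem gives $\int\Rs\phi\,d\mu=\int\phi\,\Rs^*\mu\,dx$.
\end{proof}

All the targets that we construct are radial. For $\nu\in\M_p(\R)$, put $\N\nu=\Rs^*(\dw\otimes\nu)$. We identify a function on $\R$ with the measure having that density.

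\begin{lemma}[Radial Networks]\label{lem:radial}
\leavevmode
\begin{enumerate}
\item Suppose that $|\nu|$ has moments of all orders, that $\widehat\nu$ vanishes near $0$, and that $\widehat\sigma\widehat\nu\in L^1(\R)$. Then
\begin{equation}\label{eq:radial}
\widehat{\N\nu}(\xi)=\frac{2(2\pi)^{d-1}}{|\Sph|}\,|\xi|^{1-d}\,\re(\widehat\sigma\widehat\nu)(|\xi|).
\end{equation}
\item If $a\in\mathcal S_U$, then $\N a$ is a radial Schwartz function and $\N\U a=\N\check a$.
\item If $f\in\B$ is radial, then $\tv\mu\ge\|f\|_\B$ for every $\mu\in\M_p$ with $\Rs^*\mu=f$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $\sigma*\nu$ is the inverse transform of $\widehat\sigma\widehat\nu$. Using the symmetry $(w,\rho)\mapsto(-w,-\rho)$, we get
\[
\N\nu(x)=\int(\sigma*\nu)(\langle w,x\rangle)\,\dw
=\frac1\pi\int\!\!\int_0^\infty\re(\widehat\sigma\widehat\nu)(\rho)\,e^{i\rho\langle w,x\rangle}\,d\rho\,\dw .
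\]
This is \eqref{eq:radial} in polar coordinates. The second assertion follows, because $\widehat\sigma u\widehat a$ and $\widehat\sigma\,\overline{\widehat a}$ are complex conjugates. For the third, average $f(Ox)=\Rs^*\mu(Ox)$ over the orthogonal group. This gives $f=\N\nu$, where $\nu$ is the marginal of $\mu$ in the variable $b$, and $\tv\nu\le\tv\mu$.
\end{proof}

The stable side of both thresholds comes from the symmetrization of \cite[Theorem 6.3]{dus}, with a filter inserted.

\begin{proposition}[A Sufficient Condition for Linear Inversion]\label{prop:linear}
If $u=\widehat\upsilon$ on $U$ for some $\upsilon\in\M_p(\R)$, then there is a bounded linear operator $P:\B\to\M_p^{\rm ac}$ with $\Rs^*Pf=f$.
\end{proposition}

\begin{proof}
Let $J\mu$ be the image of $\upsilon\otimes\mu$ under $(s,w,b)\mapsto(-w,s-b)$, and put $\Pi=\frac12(\mathrm{Id}+J)$. Since $W_p$ is submultiplicative, $\Pi$ is bounded on $\M_p^{\rm ac}$.

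Suppose that $\Rs^*\mu=0$. As $\upsilon*\check z=\U\check z$, Lemma \ref{lem:test} gives $\int A(w)z(b)\,d\Pi\mu=0$ for all $A$ and $z$. The continuous function $\rho\mapsto\int A(w)e^{-i\rho b}d\Pi\mu$ then vanishes on $U$, hence everywhere, and so $\Pi\mu=0$. Thus $P_0(\Rs^*\mu)=\Pi\mu$ defines a bounded linear operator on $\B$.

The function $q=\sigma*\upsilon-\check\sigma$ satisfies $q*a=0$ whenever $\widehat a\in C_c^\infty(\R\setminus\{0\})$. It is therefore a polynomial, of degree at most $k_\sigma$ because of its growth. Moreover,
\[
\Rs^*J\mu(x)=\Rs^*\mu(x)+\int q(b-\langle w,x\rangle)\,d\mu(w,b).
\]
It follows that $Df=f-\Rs^*P_0f$ is a bounded operator from $\B$ onto a finite-dimensional space of polynomials contained in $\Rs^*\M_p^{\rm ac}$. Choose a linear right inverse $P_1$ of $\Rs^*$ on this space, and set $P=P_0+P_1D$.
\end{proof}

\section{Finite Universality and the Modulus of Continuity of Selections}\label{sec:modulus}

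\begin{definition}[Selections and Their Moduli]
A selection on $K\subset\B$ is any map $S:K\to\M_p$ such that $\Rs^*Sf=f$. Its modulus of continuity is
\[
\omega_S(\eps)=\sup\{\tv{Sf-Sf'}:\ f,f'\in K,\ \|f-f'\|_\B\le\eps\}.
\]
For a subspace $E\subset\B$, let $\Omega_E(\eps)$ be the infimum of $\omega_S(\eps)$ over all selections on the closed unit ball of $E$. We put $\Omega_\infty=\Omega_\B$ and $\Omega_n=\sup_{\dim E\le n}\Omega_E$.
\end{definition}

\begin{definition}[Finite Universality]
The space $\B$ is finitely universal if, for every finite-dimensional normed space $E$ and every $\delta>0$, there is a linear map $\iota$ from $E$ into the radial functions of $\B$ with $(1-\delta)\|x\|\le\|\iota x\|_\B\le\|x\|$.
\end{definition}

The lower bound in the next theorem is a quantitative version of the argument of Enflo \cite{enflo}, written in Fourier terms as in \cite{mendel}.

\begin{theorem}[The Worst Possible Modulus]\label{th:modulus}
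One always has $\Omega_n(\eps)\le\Omega_\infty(\eps)\le2$ and $\Omega_n(\eps)\le\eps\sqrt n$. If $\B$ is finitely universal, then
\begin{equation}\label{eq:lower}
\Omega_n(\eps)\ge2\big(1-e^{-n\eps^2/96}\big)\qquad(n\ge2,\ 0<\eps\le2),
\end{equation}
and \eqref{eq:worst} holds for all $\eps>0$ and $n\ge2$.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Upper bounds.}
Each function of the unit ball has a representation of norm at most $1+\delta$, so $\Omega_\infty\le2$. Restricting selections gives $\Omega_n\le\Omega_\infty$. Now let $\dim E\le n$, and take $x_i,a_i$ as in Theorem \ref{th:john}. Choose $\mu_i$ representing $x_i$ with $\tv{\mu_i}\le1+\delta$. The linear selection $Sf=\sum a_i\langle f,x_i\rangle\mu_i$ satisfies
\[
\tv{Sf}\le(1+\delta)\Big(\sum a_i\Big)^{1/2}\Big(\sum a_i\langle f,x_i\rangle^2\Big)^{1/2}\le(1+\delta)\sqrt n\,\|f\|_\B .
\]
This step uses only the definition of the norm.

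\medskip\noindent\textbf{Step 2: A discrete torus of targets.}
Let $m=\lfloor n/2\rfloor\ge n/3$. Choose a power of two $q\ge2$ with $\eps/2\le2\sin(\pi/q)\le\eps$. Let $\iota$ embed $(\mathbb C^m,\|\cdot\|_\infty)$, viewed as a real space, and let $S$ be a selection on the unit ball of its image. For $x\in\mathbb Z_q^m$, put $f_x=\iota\big((e^{2\pi ix_j/q})_j\big)$.

The finitely many measures $Sf_x$ have densities $v_x$ with respect to a common positive measure $\lambda\in\M_p$. The functions $\Phi(x)=\mathbf 1_{\{r<v_x\}}-\mathbf 1_{\{r<0\}}$ belong to $L^2(W_p\lambda\otimes dr)$ and satisfy
\[
\|\Phi(x)-\Phi(x')\|^2=\tv{Sf_x-Sf_{x'}}.
\]
Let $x$ be uniform in $\mathbb Z_q^m$, and let $h$ be an independent symmetric random element of this group. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\mathbb E\,\tv{Sf_{x+h}-Sf_x}=2\sum_{l\in\mathbb Z_q^m}\big(1-\mathbb E\,e^{2\pi i\langle l,h\rangle/q}\big)\,\|\widehat\Phi(l)\|^2 .
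\end{equation}

\medskip\noindent\textbf{Step 3: Short steps dominate long steps.}
Let $h$ have independent coordinates equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $h'$ have independent coordinates equal to $q/2$ with probability $\pi_0=\frac12\sin^2(\pi/q)\ge\eps^2/32$, and to $0$ otherwise. For every $l$,
\[
\mathbb E\,e^{2\pi i\langle l,h\rangle/q}=\prod_j\cos^2\frac{\pi l_j}q\le\prod_{j:\ l_j\text{ odd}}\cos^2\frac\pi q=\mathbb E\,e^{2\pi i\langle l,h'\rangle/q}.
\]
So \eqref{eq:parseval} is at least as large for $h$ as for $h'$. We always have $\|f_{x+h}-f_x\|_\B\le\eps$. If $h'\ne0$, Lemma \ref{lem:radial}(3) gives $\tv{Sf_{x+h'}-Sf_x}\ge2(1-\delta)$. Therefore
\begin{equation}\label{eq:average}
\omega_S(\eps)\ge\mathbb E\,\tv{Sf_{x+h}-Sf_x}\ge2(1-\delta)\big(1-(1-\pi_0)^m\big).
\end{equation}
Letting $\delta\to0$ proves \eqref{eq:lower}, and letting $n\to\infty$ gives $\Omega_\infty\equiv2$.

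For $\eps_0=n^{-1/2}$, inequality \eqref{eq:lower} gives $\Omega_n(\eps_0)\ge2/97$. This covers all $\eps\ge\eps_0$ by monotonicity. For $\eps<\eps_0$, subdividing segments in the unit ball gives $\omega_S(\eps_0)\le2(\eps_0/\eps)\,\omega_S(\eps)$. Hence $\Omega_n(\eps)\ge\eps\sqrt n/97$.
\end{proof}

\begin{remark}[Scope of the Obstruction]
Randomizing the selection does not help, since \eqref{eq:average} holds for each realization. Finite universality also excludes any equivalence $\|f\|_\B\asymp\|Lf\|_Y$ with $L$ linear and $Y$ of finite cotype, for example a space of measures or an $L^r$ space with $1\le r<\infty$. On the other hand, continuous selections always exist by the Bartle--Graves theorem \cite[Chapter 1]{benyamini}. It is uniform continuity that fails.
\end{remark}

\section{Construction of Universal Subspaces via Riesz Products}\label{sec:riesz}

Let $\Lambda_n=\{-1,0,1\}^n$. We call a function $\chi:\Lambda_n\to\{-1,1\}$ \emph{isolating} if $\chi(e_j)=-1$ for all $j$, and $\chi(\gamma)=1$ for all $\gamma\notin\{\pm e_1,\dots,\pm e_n\}$. Its values at the points $-e_j$ are arbitrary.

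\begin{definition}[Isolation Property]
The phase $u$ has the isolation property if, for every $n$, there are real affine functions $\rho,\ell$ on $\R^n$ and an isolating function $\chi$ such that the numbers $\rho(\gamma)$, $\gamma\in\Lambda_n$, are distinct positive elements of $U$ and
\begin{equation}\label{eq:isolation}
\big|u(\rho(\gamma))e^{-i\ell(\gamma)}-\chi(\gamma)\big|<2^{-n}\qquad(\gamma\in\Lambda_n).
\end{equation}
\end{definition}

Under this condition, two Riesz products carried by oppositely oriented neurons nearly cancel, except for their first-order terms. Those terms can be given arbitrary signs at a cost independent of $n$.

\begin{proposition}[Isolation Implies Universality]\label{prop:isolation}
If $u$ has the isolation property, then $\B$ is finitely universal. The embeddings can be chosen with values in $\mathcal S(\R^d)$.
\end{proposition}

\begin{proof}
Fix an even Schwartz function $\psi\ge0$ with $\int\psi=1$ and $\widehat\psi$ compactly supported. Fix $n$, and write $\rho(\gamma)=\lambda_0+\sum\gamma_j\lambda_j$ and $\ell(\gamma)=\ell_0+\sum\gamma_j\ell_j$.

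\medskip\noindent\textbf{Step 1: Wave packets.}
For $\gamma\in\Lambda_n$ and $\zeta\in\mathbb C$, put
\[
E_\gamma(\zeta)(b)=\psi(b/L)\re\big(\zeta e^{i\rho(\gamma)b}\big).
\]
For large $L$ these functions lie in $\mathcal S_U$, and their spectra are disjoint for distinct $\gamma$. We have
\[
\U E_\gamma(\zeta)(b)-E_\gamma\big(u(\rho(\gamma))\zeta\big)(b)=\re\big(\zeta e^{i\rho(\gamma)b}\psi_L(b/L)\big),
\]
where $\widehat{\psi_L}(\xi)=[u(\rho(\gamma)+\xi/L)-u(\rho(\gamma))]\widehat\psi(\xi)$. As $L\to\infty$, the function $\psi_L$ tends to $0$ in $\mathcal S(\R)$. The displayed difference is therefore $o(L)$ in $L^1$ and $o(1)$ in $L^\infty$.

\medskip\noindent\textbf{Step 2: Two Riesz products.}
For $\bt\in\{-1,1\}^n$, let $r_\bt(\gamma)=\prod_{j:\gamma_j\ne0}(t_j/2)$, so that $\sum_\gamma|r_\bt(\gamma)|=2^n$. Put
\[
a_\bt=\sum_\gamma r_\bt(\gamma)E_\gamma(1),\qquad a'_\bt=\sum_\gamma r_\bt(\gamma)E_\gamma(e^{-i\ell(\gamma)}).
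\]
Then
\[
a'_\bt(b)=\psi(b/L)\cos(\lambda_0b-\ell_0)\prod_{j=1}^n\big(1+t_j\cos(\lambda_jb-\ell_j)\big).
\]
The product over $j$ is nonnegative. Its constant term is $1$, since $\rho(\gamma)\ne\rho(0)$ for $\gamma\neq0$. Hence $\|a'_\bt\|_1\le L$ for large $L$, and likewise $\|a_\bt\|_1\le L$.

Let $h_j$ be the sum of $E_\gamma(1)$ over those $\gamma\in\{e_j,-e_j\}$ for which $\chi(\gamma)=-1$. Since $\chi$ is isolating,
\[
\sum_jt_jh_j=a_\bt-\sum_\gamma r_\bt(\gamma)\chi(\gamma)E_\gamma(1).
\]
By \eqref{eq:isolation} and Step 1, the last sum differs from $\U a'_\bt$ by at most $L+o(L)$ in $L^1$. Put $z_j=E_{e_j}(1)$, which is an even function. We fix $L$ so large that, for all $\bt$ and $j$,
\begin{gather}
\sum_it_ih_i=a''_\bt-\U a'_\bt\quad\text{with }a''_\bt\in\mathcal S_U,\quad\|a''_\bt\|_1+\|a'_\bt\|_1<4L,\label{eq:primal}\\
\int z_jh_j=\frac L2\|\psi\|_2^2,\qquad\|z_j\|_\infty+\|\U z_j\|_\infty<3\|\psi\|_\infty.\label{eq:dual}
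\end{gather}

\medskip\noindent\textbf{Step 3: Removing the weight.}
For $T>0$, define the radial Schwartz functions
\[
f_j=\frac{\N\big(h_j(\cdot-T)\big)}{L\,W_p(T)}.
\]
The ratio $W_p(b\pm T)/W_p(T)$ and its reciprocal are at most $W_p(b)$, and both tend to $1$ locally uniformly as $T\to\infty$.

By \eqref{eq:primal} and Lemma \ref{lem:radial}(2), the function $LW_p(T)\sum t_jf_j$ is the image under $\N$ of $b\mapsto a''_\bt(b-T)-a'_\bt(-b-T)$. Dominated convergence gives $\|\sum t_jf_j\|_\B\le4$ for all sign vectors $\bt$ when $T$ is large. By convexity, the same bound holds for $\bt\in[-1,1]^n$.

For the lower bound, let $\bt\in\R^n$ and let $\mu$ represent $\sum t_if_i$. Apply Lemma \ref{lem:test} with $A=1$ and $z=z_j(\cdot-T)$. The integrand there is $y_j(b)=z_j(b-T)+\U z_j(b+T)$. For $i\ne j$ it is orthogonal to $h_i(\cdot-T)$, because the spectra are disjoint. Thus, as $T\to\infty$,
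\[
\int y_j(b)\,d\mu=\frac{t_j}{LW_p(T)}\int y_j(b)h_j(b-T)\,db=\frac{t_j}{W_p(T)}\Big(\frac12\|\psi\|_2^2+o(1)\Big),
\]
where the error depends on neither $\bt$ nor $\mu$. By \eqref{eq:dual},
\[
\limsup_{T\to\infty}\ W_p(T)\,\sup_b\frac{|y_j(b)|}{W_p(b)}<3\|\psi\|_\infty .
\]
For large $T$ we conclude that
\begin{equation}\label{eq:cube}
\frac{\|\psi\|_2^2}{6\|\psi\|_\infty}\max_j|t_j|\le\Big\|\sum_jt_jf_j\Big\|_\B\le4\max_j|t_j|\qquad(\bt\in\R^n).
\end{equation}
The constants do not depend on $n$. Lemma \ref{lem:james}, applied to the space of radial Schwartz functions in $\B$, completes the proof.
\end{proof}

As a first application we treat a classical sigmoid. It is not admissible, since its spectrum decays exponentially, but it satisfies Hypothesis \ref{hyp}.

\begin{corollary}[The Gompertz Sigmoid]
For $\sigma(t)=\exp(-e^{-t})$, $d\ge1$ and $p\ge0$, the space $\B$ is finitely universal.
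\end{corollary}

\begin{proof}
The substitution $r=e^{-t}$ gives $\widehat{\sigma'}(\rho)=\Gamma(1+i\rho)$, so $\widehat\sigma(\rho)=\Gamma(i\rho)$ for $\rho\ne0$. By Stirling's formula,
\[
u(\rho)=\exp\big(-2i(\rho\log\rho-\rho-\pi/4)\big)+o(1)\qquad(\rho\to+\infty).
\]
Put $x_\gamma=x+\sum3^j\gamma_j$ with $x>3^{n+1}$. The functions $x\mapsto x_\gamma\log x_\gamma$ are analytic, and they are linearly independent because their second derivatives have distinct poles. Their values are therefore rationally independent for all but countably many $x$. Fix such an $x$ and let $\rho(\gamma)=Tx_\gamma$. Then
\[
u(\rho(\gamma))=e^{i\ell_T(\gamma)}e^{-2iTx_\gamma\log x_\gamma}+o(1)
\]
with $\ell_T$ real and affine. Theorem \ref{th:kronecker} provides a large $T$ for which \eqref{eq:isolation} holds.
\end{proof}

\section{Piecewise Linear Activations and the Polygon Threshold}\label{sec:polygon}

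In this section $p\ge1$ and
\begin{equation}\label{eq:pl}
\sigma(t)=a_0+a_1t+\sum_{j=1}^kc_j(t-\tau_j)_+,\qquad\tau_1<\dots<\tau_k,\quad c_j\ne0 .
\end{equation}
The \emph{gaps} are the numbers $\tau_j-\tau_1$ for $2\le j\le k$. With $g=\sigma''$ we have $u=\overline{\widehat g}/\widehat g$ and
\[
\widehat g(\rho)=G(\rho\tau),\qquad G(\theta)=\sum_{j=1}^kc_je^{-i\theta_j}\quad(\theta\in\R^k).
\]
The zeros of $G$ correspond to closed planar polygons with side lengths $|c_j|$. Modulo $2\pi$, the line $\rho\mapsto\rho\tau$ can avoid these zeros and still pass arbitrarily close to them. We look for isolating patterns near such a zero.

\begin{lemma}[Isolating Patterns near a Closed Polygon]\label{lem:model}
Let $k\ge4$ and $2\max|c_j|<\sum|c_j|$. For every $n$ there are an affine map $\theta:\R^n\to\R^k$, a number $\vartheta\in\R$ and an isolating function $\chi$ such that, for all $\gamma\in\Lambda_n$,
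\[
G(\theta(\gamma))\ne0,\qquad\left|e^{-i\vartheta}\,\frac{\overline{G(\theta(\gamma))}}{G(\theta(\gamma))}-\chi(\gamma)\right|<2^{-n}.
\]
\end{lemma}

\begin{proof}
It suffices to find $\kappa\ne0$, affine maps $\theta_\delta$, and a nowhere vanishing function $M$ on $\Lambda_n$ such that
\begin{equation}\label{eq:model}
\lim_{\delta\to0}\frac{G(\theta_\delta(\gamma))}{\kappa\delta^2}=M(\gamma),\qquad\big|\overline M/M-\chi\big|<2^{-n}.
\end{equation}
One then takes $\delta$ small and $e^{-i\vartheta}=\kappa/\overline\kappa$. Steps 1 and 2 cover every case except that of four equal lengths $|c_j|$, which is treated in Step 3.

\medskip\noindent\textbf{Step 1: A curved direction.}
By Lemma \ref{lem:polygon}, there is a point $\theta^*$ such that the numbers $\zeta_j=c_je^{-i\theta_j^*}$ sum to zero and span $\mathbb C$ over $\R$. When $k=4$, we may also assume that no two of them are opposite. Indeed, otherwise the lengths are $l,l,l',l'$ in some order, with $l\ne l'$. In that case we use instead two conjugate numbers of modulus $l$ and real part $r$, and two conjugate numbers of modulus $l'$ and real part $-r$, where $0<r<\min\{l,l'\}$.

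The space $V=\{v\in\R^k:\sum\zeta_jv_j=0\}$ has dimension $k-2$ and contains $(1,\dots,1)$. We claim that
\[
\kappa:=-\tfrac12\sum\zeta_jv_j^2\ne0\quad\text{for some }v\in V.
\]
If not, $V$ is closed under coordinatewise squaring, so it is a unital subalgebra of $\R^k$. It then consists of the vectors that are constant on the blocks of a partition of $\{1,\dots,k\}$ into $k-2$ blocks. The $\zeta_j$ sum to zero on each block, so each block has at least two elements. This forces $k=4$ and two opposite pairs, which we have excluded.

\medskip\noindent\textbf{Step 2: The parabolic model.}
Choose $v',v''\in\R^k$ with $-i\sum\zeta_jv'_j=\kappa$ and $-i\sum\zeta_jv''_j=i\kappa$. For real $X,Y,Z$, Taylor's formula gives
\[
G\big(\theta^*+\delta Xv+\delta^2(Yv'+Zv'')\big)=\kappa\delta^2(X^2+Y+iZ)+O(\delta^3).
\]
For a parameter $x\in\R^n$, take the affine functions $X=\sum x_j\gamma_j$ and $Y=1-\sum(1+x_j^2)\gamma_j$ of $\gamma$. Then
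\[
X^2+Y=1-\sum_j\gamma_j+\sum_j(\gamma_j^2-\gamma_j)x_j^2+2\sum_{i<j}\gamma_i\gamma_jx_ix_j .
\]
As a polynomial in $x$, this vanishes identically exactly when $\gamma\in\{e_1,\dots,e_n\}$. Fix $x$ so that it is nonzero for all other $\gamma\in\Lambda_n$. Let $Z$ be a positive constant and $M=X^2+Y+iZ$. The ratio $\overline M/M$ equals $-1$ at each $e_j$, and it tends to $1$ at the other points as $Z\to0$. This proves \eqref{eq:model}.

\medskip\noindent\textbf{Step 3: The hyperbolic model.}
Suppose now that $k=4$ and $|c_j|=c$ for all $j$. Choose $\theta_\delta$, affine in $(X,Y,Z)$, so that the four terms of $G$ are
\[
c\,e^{i\delta^2Z\pm i\delta(X-Y)}\qquad\text{and}\qquad-c\,e^{-i\delta^2Z\pm i\delta(X+Y)}.
\]
Their sum is $4c\delta^2(XY+iZ)+O(\delta^4)$. We take $\kappa=4c$ and $M=XY+iZ$, where, for a large number $R$,
\[
X=R^{-n-1}+\sum_jR^j\gamma_j,\qquad Y=R^{-n-1}+\sum_jR^{-j}\gamma_j,\qquad Z=\sqrt R\,\sum_j\gamma_j .
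\]
At $\gamma=0$, the value of $M$ is real and positive. For $\gamma\ne0$, let $j_-$ and $j_+$ be the least and greatest indices with $\gamma_j\ne0$. Then $|XY|\sim R^{j_+-j_-}$ as $R\to\infty$. If $\gamma=\pm e_j$, then $|XY|\sim1$ and $|Z|=\sqrt R$, so $\overline M/M\to-1$. Otherwise $j_+>j_-$ and $|Z|\le n\sqrt R$, so $\overline M/M\to1$. This again proves \eqref{eq:model}.
\end{proof}

We can now establish the first threshold.

\begin{theorem}[Polygon Threshold]\label{th:polygon}
Let $d\ge1$, $p\ge1$, and let $\sigma$ be given by \eqref{eq:pl}.
\begin{enumerate}
\item If $2\max|c_j|>\sum|c_j|$, or if the gaps are integer multiples of a single number, then there is a bounded linear selection on $\B$.
\item If $2\max|c_j|<\sum|c_j|$, $k\ge4$, and the gaps are linearly independent over $\mathbb Q$, then $\B$ is finitely universal and \eqref{eq:worst} holds.
\end{enumerate}
\end{theorem}

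\begin{proof}
\noindent\textbf{Step 1: Stability.}
If $|c_j|$ exceeds the sum of the other $|c_i|$, then $g=c_j\delta_{\tau_j}*(\delta_0-g_1)$, where $g_1$ has compact support and total variation $r<1$. The $m$-th convolution power of $g_1$ has weighted norm at most $(1+Cm)^pr^m$. Hence $g$ has a convolution inverse in $\M_p(\R)$, and Proposition \ref{prop:linear} applies with $\upsilon=\check g*g^{-1}$.

If the gaps are multiples of $h>0$, then $\widehat g(\rho)=e^{-i\rho\tau_1}Q(z)$, where $z=e^{-i\rho h}$ and $Q$ is a real polynomial. Thus $u(\rho)=e^{2i\rho\tau_1}Q(1/z)/Q(z)$. This rational function of $z$ has modulus one on the unit circle, so it has no pole there. Its Laurent coefficients decay exponentially, and Proposition \ref{prop:linear} applies again.

\medskip\noindent\textbf{Step 2: Instability.}
Take $\theta(\gamma)=\theta^0+\sum\gamma_i\theta^i$, $\vartheta$ and $\chi$ from Lemma \ref{lem:model}. Using Theorem \ref{th:kronecker}, choose successively positive numbers $\lambda_1,\dots,\lambda_n$ and finally $\lambda_0$, each larger than twice the sum of those chosen before it. We require that $\lambda_i(\tau_j-\tau_1)$ be within $\delta$ of $\theta^i_j-\theta^i_1$ modulo $2\pi$, for all $j$ and all $0\le i\le n$.

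The numbers $\rho(\gamma)=\lambda_0+\sum\gamma_i\lambda_i$ are positive and distinct. With the affine function $\ell'(\gamma)=\rho(\gamma)\tau_1-\theta_1(\gamma)$, we have
\[
\big|e^{i\ell'(\gamma)}\widehat g(\rho(\gamma))-G(\theta(\gamma))\big|\le(n+1)\,\delta\sum|c_j|\qquad(\gamma\in\Lambda_n).
\]
For small $\delta$ it follows that $\rho(\gamma)\in U$ and that \eqref{eq:isolation} holds with $\ell=2\ell'+\vartheta$. Proposition \ref{prop:isolation} and Theorem \ref{th:modulus} complete the proof.
\end{proof}

\begin{corollary}[An Admissible Example]\label{cor:star}
The activation $\sigma_\star$ of \eqref{eq:star} is admissible with $\alpha=2$. For all $d\ge1$ and $p\ge1$, its Barron space is finitely universal and \eqref{eq:worst} holds.
\end{corollary}

\begin{proof}
Theorem \ref{th:polygon}(2) applies, and $\widehat g$ is smooth. It remains to prove that $|\widehat g(\rho)|\ge c(1+|\rho|)^{-9}$ on $\R$ for some $c>0$. Put $\zeta_j=e^{-i\rho\tau_j}$ and $r=|\widehat g(\rho)|\le4$. Expanding the product shows that
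\[
(\zeta_1+\zeta_2)(\zeta_1+\zeta_3)(\zeta_1+\zeta_4)=\zeta_1^2\,\widehat g(\rho)+\zeta_1\zeta_2\zeta_3\zeta_4\,\overline{\widehat g(\rho)} .
\]
One of the three factors therefore has modulus at most $(2r)^{1/3}$. The sum of the complementary pair has modulus at most $r+(2r)^{1/3}$.

Let $\Delta$ and $\Delta'$ be the distances between the kinks within these two pairs. Then
\[
\rho\Delta=\pi m+O(r^{1/3}),\qquad\rho\Delta'=\pi m'+O(r^{1/3}),
\]
where $m,m'$ are odd integers of size $O(1+|\rho|)$. Hence $m\Delta'-m'\Delta=O(r^{1/3})$. For each of the three pairings, $\Delta/\Delta'$ is irrational. So $m\Delta'-m'\Delta$ is a nonzero algebraic integer of $\mathbb Q(\sqrt2,\sqrt3)$. Its field norm has modulus at least $1$, and its three other conjugates are $O(1+|\rho|)$. This gives $r^{1/3}\ge c'(1+|\rho|)^{-3}$.
\end{proof}

\begin{remark}[Rational Kinks]
Rounding the kinks to rational numbers restores a bounded linear selection, but not a uniform bound. For fixed $n$, condition \eqref{eq:isolation} is open in $(c,\tau)$, and it is all that the proof of \eqref{eq:cube} requires. By \eqref{eq:cube} and Khintchine's inequality in $L^1$, it forces every linear selection to have norm at least an absolute constant times $\sqrt n$. These norms therefore tend to infinity as $(c,\tau)$ approaches any point covered by Theorem \ref{th:polygon}(2).
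\end{remark}

\begin{remark}[The Remaining Cases]
Activations with one or two kinks fall under Theorem \ref{th:polygon}(1). For three kinks whose jumps form a nondegenerate triangle, the space $V$ contains only the constant vectors, and the local model is $X+iY$. Its real and imaginary parts form the symbol of the planar divergence, which suggests a link with the open problem on planar transportation cost recalled in the introduction. We do not settle this case, nor the case $2\max|c_j|=\sum|c_j|$ with $k\ge3$ and independent gaps.
\end{remark}

\section{Perturbations of ReLU and the Square-Integrability Threshold}\label{sec:l2}

We now measure the failure of evenness by the size of the odd part of $\widehat g$.

\begin{definition}[Asymmetry Classes]
Let $\eta:[0,\infty)\to(0,1]$ be nonincreasing. The class $\mathcal A_\eta$ consists of the real continuous activations of at most linear growth such that $g=\sigma''$ satisfies $\widehat g=1+is$. Here $s$ is real, odd and smooth, and for suitable constants $C_l$,
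\[
|s(\rho)|\le\eta(|\rho|),\qquad|s^{(l)}(\rho)|\le C_l\,\eta(|\rho|)\quad(l\ge1).
\]
\end{definition}

These activations are all admissible, since $|\widehat g|\ge1$, and ReLU corresponds to $s=0$. The threshold below is the one in the classical theory of Fourier series with random signs \cite[Chapter V]{zygmund}. Crossing it destroys every uniformly continuous selection, whether linear or not.

\begin{theorem}[Square-Integrability Threshold]\label{th:l2}
Let $d\ge1$ and $p\ge1$.
\begin{enumerate}
\item If $\int_0^\infty\eta^2<\infty$, then every $\sigma\in\mathcal A_\eta$ admits a bounded linear selection on $\B$.
\item If $\int_0^\infty\eta^2=\infty$, then there is $\sigma\in\mathcal A_\eta$ for which $\B$ contains an isomorphic copy of $\ell_\infty$ consisting of radial functions. For this activation, $\B$ contains an isomorphic copy of every separable Banach space, $\B$ is finitely universal, and \eqref{eq:worst} holds. The difference $\sigma(t)-t_+$ can be chosen odd, rapidly decreasing and arbitrarily small in the uniform norm.
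\end{enumerate}
\end{theorem}

In particular, the envelope $(1+\rho)^{-a}$ guarantees stable inversion exactly when $a>1/2$.

\begin{proof}
In the first case, $u-1=-2is/(1+is)$ and all its derivatives are $O(\eta(|\rho|))$, so they lie in $L^2(\R)$. By Plancherel's identity and the Cauchy--Schwarz inequality, $u-1$ is the transform of a function in $L^1_p(\R)$. Proposition \ref{prop:linear} applies.

We prove the second assertion in four steps. The mean of a periodic function $H$ is denoted by $[H]$.

\medskip\noindent\textbf{Step 1: The activation.}
Put $Q_1=1$. Given $Q_j$, choose an integer $M_j$ so large that
\[
B_j=\{mQ_j:\ 1\le m\le M_j,\ m\text{ odd}\}\quad\text{satisfies}\quad\sum_{\lambda\in B_j}\eta(\lambda+1)^2\ge1,
\]
and set $Q_{j+1}=4M_jQ_j$. This is possible because $\eta$ is monotone and not square integrable. An odd multiple of $Q_j$ belongs to no $B_i$ with $i\ne j$. For $\lambda=mQ_j\in B_j$, put $\varphi_\lambda=1-m/(2M_j)\in[\frac12,1]$.

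Choose real numbers $s_\lambda$ with $|s_\lambda|\le\eta(\lambda+1)$ and $\sum_{\lambda\in B_j}s_\lambda^2=1$, and let
\[
H_j(b)=\sum_{\lambda\in B_j}s_\lambda\varphi_\lambda\sin\lambda b .
\]
Then $[H_j^2]\ge1/8$. The average of $[H_j^4]$ over all choices of the signs of the $s_\lambda$ is at most $3$. We fix signs for which $[H_j^4]\le3$. H\"older's inequality then gives
\begin{equation}\label{eq:flat}
[\,|H_j|\,]\ge[H_j^2]^{3/2}[H_j^4]^{-1/2}>1/40 .
\end{equation}

Let $\beta\in C_c^\infty(-\frac12,\frac12)$ be even, with $0\le\beta\le1$ and $\beta=1$ on $[-\frac14,\frac14]$. Define
\[
s(\rho)=\sum_j\sum_{\lambda\in B_j}s_\lambda\big(\beta(\rho-\lambda)-\beta(\rho+\lambda)\big),\qquad
\sigma(t)=t_++\sigma_1(t),\qquad\widehat{\sigma_1}=-\frac{is}{\rho^2}.
\]
The function $\widehat{\sigma_1}$ is odd and purely imaginary, and it is integrable together with all its derivatives. So $\sigma_1$ is real, odd, continuous and rapidly decreasing, and $\sigma\in\mathcal A_\eta$. Carrying out the construction with $\delta\eta$ in place of $\eta$ makes $\|\sigma_1\|_\infty\le\delta$.

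\medskip\noindent\textbf{Step 2: Generalized Riesz products.}
Let $K_j(x)=\sum_{|m|<2M_j}\big(1-\frac{|m|}{2M_j}\big)e^{imx}$ be the Fej\'er kernel. For $\bt$ in the unit ball of $\ell_\infty$, consider
\[
R_\bt=\prod_{j\ge1}\Big(\frac{1+t_j}2K_j(Q_jb)+\frac{1-t_j}2K_j(Q_jb+\pi)\Big).
\]
Each factor is even, nonnegative and of mean $1$. An integer has at most one expression as a finite sum $\sum m_jQ_j$ with $|m_j|<2M_j$. To see this, reduce modulo $Q_{j+1}$ at the first index $j$ where two expressions differ. Thus the partial products have mean $1$, and each of their Fourier coefficients is eventually constant. They converge weakly to an even positive $2\pi$-periodic measure $R_\bt=\sum_mr_\bt(m)e^{imb}$, with mass $2\pi$ per period, and
\[
r_\bt(\pm\lambda)=t_j\varphi_\lambda\qquad(\lambda\in B_j).
\]

\medskip\noindent\textbf{Step 3: The embedding and its upper bound.}
Fix a real odd Schwartz function $\psi\ne0$ whose spectrum lies in $\{\frac18\le|\rho|\le\frac14\}$. Put $\nu_\bt=\psi R_\bt$ and $f_\bt=\N\nu_\bt$. Each moment of $|\nu_\bt|$ is bounded uniformly in $\bt$. The transform $\widehat{\nu_\bt}=\sum_mr_\bt(m)\widehat\psi(\cdot-m)$ is bounded, purely imaginary, and zero near the origin. Since $\widehat\sigma=-\rho^{-2}(1+is)$ away from $0$, Lemma \ref{lem:radial}(1) applies, and
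\[
\re(\widehat\sigma\widehat{\nu_\bt})(\rho)=-i\rho^{-2}\sum_jt_j\sum_{\lambda\in B_j}s_\lambda\varphi_\lambda\widehat\psi(\rho-\lambda)\qquad(\rho>0).
\]
Thus $f_\bt$ is linear in $\bt$, although $\nu_\bt$ is not. By \eqref{eq:radial}, the function $\widehat{f_\bt}$ is smooth, vanishes near $0$, and is $O(|\xi|^{-d-1})$ together with each of its derivatives. So $f_\bt$ decreases faster than any power. Therefore $f_\bt\in\B$ and $\|f_\bt\|_\B\le\tv{\nu_\bt}\le C$.

\medskip\noindent\textbf{Step 4: The lower bound.}
Fix $j$. The function $\operatorname{sgn}H_j$ is odd and changes sign under translation by $\pi/Q_j$. By \eqref{eq:flat}, one of its Fej\'er means $Y(b)=\sum_\lambda Y_\lambda\sin\lambda b$ satisfies $|Y|\le1$ and $[YH_j]\ge1/40$. Only odd multiples $\lambda$ of $Q_j$ occur in $Y$. Put
\[
y(b)=\psi(b)\Big(Y(b)-\sum_{\lambda\in B_j}s_\lambda Y_\lambda\cos\lambda b\Big).
\]
Since $\sum Y_\lambda^2\le2$, we have $\|y\|_\infty\le3\|\psi\|_\infty$. The definition of $s$ gives $\widehat y=(1-is)\widehat{\psi Y}$, and $\widehat{\psi Y}$ is real because $\psi Y$ is even. Hence $y\in\mathcal S_U$ and $\U\check y=y$. By Lemma \ref{lem:test}, every $\mu$ representing $f_\bt$ satisfies
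\[
\int y(b)\,d\mu=\int y\,d\nu_\bt=-\|\psi\|_2^2\,t_j\sum_{\lambda\in B_j}s_\lambda\varphi_\lambda Y_\lambda=-2\|\psi\|_2^2\,t_j\,[YH_j].
\]
In the middle equality we used that $\psi^2Y$ is odd and that the spectrum of $\psi^2$ lies in $[-\frac12,\frac12]$. As $W_p\ge1$, we obtain
\[
\|f_\bt\|_\B\ge\frac{\|\psi\|_2^2}{60\|\psi\|_\infty}\sup_j|t_j| .
\]
So $\bt\mapsto f_\bt$ extends to an isomorphic embedding of $\ell_\infty$ into the radial functions of $\B$. Every separable Banach space embeds isometrically into $\ell_\infty$. The remaining assertions follow from Lemma \ref{lem:james} and Theorem \ref{th:modulus}.
\end{proof}

\appendix
\section{Classical Results Used in the Proofs}\label{sec:appendix}

\begin{theorem}[John's Decomposition \cite{john}]\label{th:john}
An $n$-dimensional normed space carries an inner product with $\langle f,f\rangle\le\|f\|^2$ for which there are finitely many vectors $x_i$ with $\|x_i\|=1$ and numbers $a_i>0$ such that $\sum a_i=n$ and $f=\sum a_i\langle f,x_i\rangle x_i$ for all $f$.
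\end{theorem}

\begin{theorem}[Kronecker's Theorem]\label{th:kronecker}
If $\omega_1,\dots,\omega_r$ are linearly independent over $\mathbb Q$, then for every $T_0$ the set $\{(T\omega_1,\dots,T\omega_r):T\ge T_0\}$ is dense in $(\R/2\pi\mathbb Z)^r$.
\end{theorem}

\begin{lemma}[James's Blocking Argument \cite{james}]\label{lem:james}
Let $X$ be a normed space and $K\ge1$. Suppose that for every $n$ there are $x_1,\dots,x_n\in X$ with $\|x_j\|\ge1$ and $\|\sum t_jx_j\|\le K\max|t_j|$ for all $\bt\in\R^n$. Then every finite-dimensional normed space embeds linearly into $X$ with distortion arbitrarily close to $1$.
\end{lemma}

\begin{proof}
Split $n^2$ such vectors into $n$ blocks of length $n$. If one block satisfies the upper bound with constant $\sqrt K$, keep it. Otherwise each block spans a unit vector with coefficients at most $K^{-1/2}$ in modulus, and these $n$ vectors satisfy the upper bound with constant $\sqrt K$. By iteration we may assume that $K\le1+\delta$. Then
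\[
\Big\|\sum_it_ix_i\Big\|\ge2|t_j|-\Big\|t_jx_j-\sum_{i\ne j}t_ix_i\Big\|\ge(1-\delta)\max_i|t_i|
\]
when $|t_j|$ is maximal. Finally, a finite net in the dual sphere embeds any finite-dimensional normed space almost isometrically into some $\ell_\infty^n$.
\end{proof}

\begin{lemma}[Existence of a Nondegenerate Polygon]\label{lem:polygon}
Let $k\ge3$, and let $l_1,\dots,l_k>0$ satisfy $2\max l_j<\sum l_j$. Then there are complex numbers $\zeta_j$ with $|\zeta_j|=l_j$ that sum to zero and span $\mathbb C$ over $\R$.
\end{lemma}

\begin{proof}
For $k=3$ this is the existence of a triangle. For $k\ge4$, let $\Sigma$ and $m$ be the sum and the maximum of $l_3,\dots,l_k$. By hypothesis, the intervals $(|l_1-l_2|,l_1+l_2)$ and $(2m-\Sigma,\Sigma)$ have a common point $l$. Apply the induction hypothesis to $l,l_3,\dots,l_k$, and replace the side of length $l$ by two sides of lengths $l_1$ and $l_2$.
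\end{proof}

\end{document}
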